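# Equivalence Classes of Random Voting Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Different voting weights can induce the same collective choices. We determine when this happens for a uniformly random distribution of $W\ge n^{60}$ votes among $n\to\infty$ players who choose from a fixed number $m$ of alternatives. Every non-degenerate rule defined by finitely many rational linear comparisons has an explicit entropy $h$. If $W\le e^{(h-\varepsilon)n}$, the weights are with high probability the unique minimal representation of their game. If $W\ge e^{(h+\varepsilon)n}$ and ties are broken in a standard way, their equivalence class lies with high probability between balls of radii $e^{-(h\pm\varepsilon)n}$. For Copeland, plurality and Borda rule with $m\ge3$, the threshold has exact order $2^n$, $3^n$ and $(2m-2)^n$.

**Keywords:** weighted voting · committee games · minimal representations · scoring rules · Condorcet methods

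## 1 Introduction

A council whose three parties hold 41, 34 and 25 seats takes the same majority decisions as a council with one seat per party. Most of its seats are superfluous, and no transfer of a single seat changes anything. Is this still so when there are many parties, or many shareholders with very many shares? And how does the answer depend on the voting rule?

Kurz, Mayer and Napel (2020) made such questions precise for decisions between $m$ alternatives. An anonymous rule and weights for $n$ players define a *weighted committee game*. Two weight vectors are equivalent if they define the same game. These authors ask which changes of weights can alter a decision. They compute equivalence classes and minimal integer representations for small $n$, and find Borda rule far more sensitive to weights than plurality, antiplurality or Copeland rule. Kurz (2026) completes the classification for all scoring rules when $n=m=3$.

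For large $n$, the literature has concentrated on binary games. It provides their number (Zuev 1989; Kahn, Komlós and Szemerédi 1995; Xie 2026) and the worst-case size of their weights (Muroga 1971; Håstad 1994). Neither tells us whether a typical weight vector can be replaced by another one.

This paper answers that question for almost all distributions of $W\ge n^{60}$ votes, with $m$ fixed and $n$ large. It covers every non-degenerate rule defined by finitely many rational linear comparisons. One number $h$, the entropy of the rule, governs the answer.

- Exponentially below $e^{hn}$ votes, nothing is superfluous. Every other distribution of at most $W$ votes changes the winner at some preference profile.
- Exponentially above $e^{hn}$ votes, and with standard tie breaking, the game records relative weights to precision $e^{-(h+o(1))n}$ and no better. Its minimal representations have $e^{(h+o(1))n}$ votes.

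For Copeland, plurality, maximin and Borda rule we also find the exact order of the threshold. To our knowledge this is new even for binary majority games: almost every distribution of $W$ votes is its own unique minimal representation if $n^{60}\le W=o(2^n)$, and almost none is if $W\ge2^{n+1}$.

The closest probabilistic work concerns number partitioning. Borgs, Chayes and Pittel (2001) located the threshold at which random weights admit a tied binary vote. Borgs et al. (2009) proved Poisson statistics for the closest votes. We use their idea of treating close votes as nearly independent by Fourier analysis. But we must control these votes against all competing weight vectors at once, and the exact order requires estimates for linearly many votes at a time.

## 2 Notation and definitions

### 2.1 Preliminaries

Let $A$ be a set of $m\ge2$ alternatives, $\Omega$ the set of strict rankings of $A$, and $\Delta$ the simplex of probability distributions on $\Omega$, with vertices $e_\sigma$. A *rule* is a map $r\colon\Delta\to A$. For non-zero $w\in\mathbb R_+^n$ put $\bar w=w/\sum_iw_i$. The *weighted committee game* $r|w$ maps a profile $P\in\Omega^n$ to
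$$r|w(P)=r(x(P,w)),\qquad x(P,w)=\sum_i\bar w_i\,e_{P_i}.$$
We write $w\sim w'$ if $r|w=r|w'$. Players and alternatives keep their labels. An integer vector is a *minimal representation* of its game if no equivalent integer vector has a smaller sum.

We call $r$ a *hyperplane rule* if $r(x)$ depends only on the signs ($-$, $0$ or $+$) of finitely many linear forms $\ell(x)=\sum_\sigma\ell(\sigma)x_\sigma$ with integer coefficients. We fix such a set $\mathcal L$ of non-zero, pairwise non-proportional forms. These are essentially the generalized scoring rules of Xia and Conitzer (2008), in the description of Mossel, Procaccia and Rácz (2013). They include rational scoring rules, instant runoff, and the Copeland, maximin, Black and Kemeny–Young rules. Named rules break ties lexicographically.

Throughout, $r$ is fixed and $w$ is uniformly distributed on the vectors in $\mathbb N_0^n$ with sum $W=W(n)$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

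### 2.2 Walls and entropy

An interior point $x$ of $\Delta$ is a *wall point* for $\ell\in\mathcal L$ if $\ell(x)=0$ and, near $x$, the winner depends only on the sign of $\ell$ and differs between $\ell>0$ and $\ell<0$. A rule is *non-degenerate* if it has a wall point, that is, if it is not constant almost everywhere.

Let $D=\ell(\Omega)$ be the set of coefficients of $\ell$, and let $y^\ell(x)$ be the distribution of $\ell(\sigma)$ when $\sigma$ is drawn from $x$. For a distribution $y$ on $D$ define
$$H(y)=\inf_{\beta\in\mathbb R^D}\{\Lambda(\beta)-\langle\beta,y\rangle\},\qquad\Lambda(\beta)=\int_0^\infty\log\Big(\sum_{v\in D}e^{\beta_vt}\Big)e^{-t}\,dt .$$
Informally, there are $e^{nH(y)}$ ways to assign values in $D$ to the players so that value $v$ receives the share $y_v$ of the votes. The *entropy* of a non-degenerate rule is
$$h(r)=\sup\{H(y^\ell(x)) : x\text{ is a wall point for }\ell\in\mathcal L\}>0 .$$

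Call an interior point of $\Delta$ *generic* if no form vanishes there. Tie breaking is *standard* if at least one of the following holds.

- **(T1)** The winner $r(x)$ is a function of the set of alternatives that win at generic points arbitrarily close to $x$.
- **(T2)** No form in $\mathcal L$ has more than $e^{h(r)}$ distinct coefficients.

Scoring rules satisfy (T1), since the set in question consists of the top scorers.

## 3 Equivalence classes of random weights

### 3.1 A threshold for every rule

All proofs are given in Appendix A.

**Theorem 1.** *Let $r$ be a non-degenerate hyperplane rule, $h=h(r)$ and $0<\varepsilon<h$.*

*(a) If $n^{60}\le W\le e^{(h-\varepsilon)n}$, then w.h.p. $w$ is the unique minimal representation of $r|w$.*

*(b) If $W\ge e^{(h+\varepsilon)n}$ and tie breaking is standard, then w.h.p. all non-zero $w'\in\mathbb R^n_+$ satisfy*
$$\|\bar w'-\bar w\|_1\le e^{-(h+\varepsilon)n}\ \Longrightarrow\ w'\sim w\ \Longrightarrow\ \|\bar w'-\bar w\|_1\le e^{-(h-\varepsilon)n},$$
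*and the minimal representations of $r|w$ have between $e^{(h-\varepsilon)n}$ and $e^{(h+\varepsilon)n}$ votes.*

The rule need not be monotonic or neutral, and its equivalence classes need not be convex.

### 3.2 Illustration

Call $r$ *balanced* if it has a wall point $x$ for a form $\ell$ such that $D=\ell(\Omega)$ satisfies $D=-D$, contains the coefficients of all forms, and $y^\ell(x)$ is uniform on $D$. A balanced rule has entropy $\log|D|$.

**Proposition 1.** *The rules in Table 1 have standard tie breaking and the stated entropies. Copeland, maximin and Borda rule are balanced, and so is plurality rule for $m\ge4$.*

| Rule | Entropy $h(r)$ |
|---|---|
| Copeland ($m\ge2$), including simple majority | $\log2$ |
| Plurality, maximin ($m\ge3$) | $\log3$ |
| Borda, Black ($m\ge3$) | $\log(2m-2)$ |
| Antiplurality ($m\ge3$) | $\min_{b\ge0}\{\int_0^\infty\log(1+2e^{-bt})e^{-t}dt+2b/m\}$ |

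*Table 1: Entropies of common voting rules*

So Borda rule is exponentially more sensitive to typical weights than plurality rule, and plurality rule is exponentially more sensitive than Copeland rule. The three Condorcet methods in the table have three different entropies.

The entropy of antiplurality rule is $\log3$ for $m=3$ but never exceeds $4/\sqrt m$. The choice $b=2$ bounds it by $\log3-2+\sqrt2\arctan\sqrt2+4/m$. For $m\ge17$, antiplurality rule is therefore less sensitive than a binary majority vote.

### 3.3 The exact order of the threshold

**Theorem 2.** *Let $r$ be a balanced hyperplane rule, or plurality or antiplurality rule with $m=3$. Put $\kappa=e^{h(r)}$.*

*(a) If $n^{60}\le W=o(\kappa^n)$, then w.h.p. $w$ is the unique minimal representation of $r|w$.*

*(b) If $W\ge2\kappa^n$, then w.h.p. $w$ is equivalent to another distribution of $W$ votes.*

Part (b) holds because there are then far more weight vectors than games. Part (a) says that weights remain identifiable up to the order at which this obstruction appears. Close to that order there are only about $\sqrt n$ essentially different exact ties, too few to determine $n$ weights by linear equations. The proof instead combines the inequalities from close votes with the integrality of competing weights.

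## 4 Concluding remarks

Small committees suggest that many differences between voting weights are cosmetic. For random weights in large committees, the opposite holds from polynomially many votes up to an exponential threshold, and the rule determines that threshold through its entropy.

The results are asymptotic and do not replace computation for a particular institution. We have not tried to optimize the bound $n^{60}$. It remains open whether the transition in Theorem 2 occurs at a definite constant multiple of $\kappa^n$, and what happens when $m$ grows with $n$.

## Appendix A: Proofs

The letters $c,C$ denote positive constants that do not depend on $n$ or $W$ and may change between occurrences. We write $|u|$ for the Euclidean norm and $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer.

### A.1 Proof of Proposition 1

Since $\Lambda(\beta)\ge\max_v\beta_v$, we have $H\ge0$. Taking $\beta=0$ gives $H\le\log|D|$, with equality at the uniform distribution by Jensen's inequality. As an infimum of affine functions, $H$ is concave and upper semicontinuous. If $y'\to y$, then $y'=(1-\eta)y+\eta y''$ for distributions $y''$ and $\eta\to0$, so $H(y')\ge(1-\eta)H(y)$. Hence $H$ is continuous.

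Copeland rule has a wall point where $a$ and $b$ tie and beat all others, so it is balanced.

At a plurality or antiplurality wall point, $D=\{-1,0,1\}$ and $y=(q,1-2q,q)$. Here $q$ ranges over $(1/m,1/2)$ for plurality and over $(0,1/m)$ for antiplurality. By concavity, $H$ increases in $q$ up to $q=1/3$. By symmetry it suffices to take $\beta=(-b,0,-b)$. This gives the claims for both rules.

The forms of maximin, Borda and Black rule are linear in the majority margins. Let $x_0$ be a wall point and let $x_1$ be invariant under reversal of rankings. Then $x_1$ has zero margins, so $(1-\eta)x_1+\eta x_0$ is a wall point for $0<\eta<1$. Moreover $y^\ell(x_1)$ can be any symmetric distribution on $D$. Thus $h\ge\log|D|$, and the uniform distribution is attained if $y^\ell(x_0)$ is symmetric. It remains to choose $x_0$. Every margin vector is attained in the interior of $\Delta$ up to scaling.

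- For Borda rule, let $x_0$ be symmetric in two leading alternatives. Then $D=\{\pm1,\dots,\pm(m-1)\}$.
- For Black rule, take a cycle $a\succ b\succ c\succ a$ with margins proportional to $2,3,1$. This gives the same $D$.
- For maximin rule, take margins proportional to $1,2,1$. Then $\ell$ is half a difference of margins, $D=\{-1,0,1\}$, and $y^\ell(x_0)$ is symmetric because its mean is zero.

In the last two cases all other alternatives lose to $a,b,c$ by a common larger margin. Finally, antiplurality rule satisfies (T1) and the other rules satisfy (T2). ∎

### A.2 Auxiliary results

Fix a wall point $x$ for $\ell$, and put $D=\ell(\Omega)$ and $y=y^\ell(x)$. Let $U=[0,\infty)$ if the winner at $x$ is the winner on the side $\ell>0$, and $U=(0,\infty)$ otherwise. For $d\in D^n$, let $y(d,w)$ be the distribution that gives mass $\sum_{i:d_i=v}\bar w_i$ to $v$.

**Lemma 1.** *There is $\eta>0$ with the following property. If $w\sim w'$, $\max_i\bar w_i\le\eta$ and $\|y(d,w)-y\|_1\le\eta$, then $\langle d,w\rangle\in U$ if and only if $\langle d,w'\rangle\in U$.*

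*Proof.* Normalize both vectors to sum one. By distributing the players with $d_i=v$ over the rankings with coefficient $v$, we find a profile $P$ with $\ell(P_i)=d_i$ and $x(P,w)=x+O(\eta)$. The claim follows if $x(P,w')$ is also near $x$. So it suffices to show that $\|w-w'\|_1\to0$ along every sequence of equivalent pairs with $\omega=\max_iw_i\to0$. Choose rankings with $\ell(\sigma_+)>0>\ell(\sigma_-)$.

We split the players into a head and a tail, in the spirit of Servedio (2007). The head consists of the $k$ heaviest players under $w'$, where $k$ is a large constant. The tail contains at least $c/\sqrt\omega$ disjoint groups with $w$-weight between $\sqrt\omega$ and $2\sqrt\omega$. Let $S$ be the group of least $w'$-weight.

Fix the other tail votes so that their $w$-weighted distribution is $x+O(\omega)$. However the head votes, switching $S$ from $\sigma_-$ to $\sigma_+$ changes the winner. So under $w'$ some form $\ell'$ changes sign. Hence $w'(S)>0$, and the head's contribution to $\ell'$ lies in a fixed interval of length $Cw'(S)$.

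Suppose that all head weights exceed this length. By Rogozin (1961), a sum of $k$ independent variables, each lying in any interval of a given length with probability at most $1-c$, lies in such an interval with probability $O(k^{-1/2})$. For uniformly random head votes and large $k$ this is a contradiction. Therefore every tail weight is at most $Cw'(S)=o(w'(\text{tail}))$.

Pass to a subsequence on which $w'(\text{head})/w'(\text{tail})\to B\in[0,\infty]$, and extend $r$ by homogeneity. Let the head vote $\sigma_+$ and the tail vote independently according to $x'$. The law of large numbers gives $r(x')=r(x'+Be_{\sigma_+})$ for almost all $x'\in\Delta$. For $B=\infty$ the right side means $r_\infty(x')=\lim_{t\to\infty}r(x'+te_{\sigma_+})$.

If $B>0$, iteration gives $r=r_\infty$ almost everywhere. But $r_\infty$ depends only on the signs of forms that vanish at $e_{\sigma_+}$, and $\ell$ is not one of them. This contradicts the change of winner across the wall. Thus $B=0$ and $\max_iw_i'\to0$.

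Finally, suppose that $w'(S')-w(S')\ge c$ for some sets $S'$. Put $t=(w(S')+w'(S'))/2$, and let $e$ be a small fixed positive multiple of $e_{\sigma_+}-e_{\sigma_-}$. Let members of $S'$ vote independently according to $x+(1-t)e$, and the others according to $x-te$. With probability tending to one, $x(P,w)$ and $x(P,w')$ lie on opposite sides of the wall. This is a contradiction. ∎

**Random weights.** Put $M=W/n$ and $p=(n-1)/(W+n-1)$. Let $G$ satisfy $\Pr(G=j)=p(1-p)^j$ for $j\ge0$. A binomial variable with parameters $W+n-1$ and $p$ equals $n-1$ with probability at least $c/\sqrt n$. Consequently,
$$\text{the law of }(w_1,\dots,w_{n-1})\text{ is at most }C\sqrt n\text{ times that of independent copies of }G.\tag{1}$$
Direct calculation gives
$$|\mathbb Ee^{2\pi i\theta G}|\le(1+cM^2\|\theta\|_{\mathbb T}^2)^{-1/2}.\tag{2}$$

Split the players into two fixed halves. By (1) and symmetry, w.h.p. $\max_iw_i\le3M\log n$. By (1) and Chebyshev's inequality, the empirical law of $w_i/M$ in each half converges in probability, with its second moment, to the standard exponential law. We call these the *coarse properties*.

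For a half $I$ put $\Psi_I(\theta)=\sum_{i\in I}\|\theta w_i\|_{\mathbb T}^2$. The coarse properties give $|w|^2\sim2nM^2$ and
$$\Psi_I(\theta)\ge cnM^2\theta^2\qquad\text{for }|\theta|\le1/(4M).\tag{3}$$
For each fixed $\theta$ with $\|\theta\|_{\mathbb T}\ge1/(4M)$, (2) gives $\mathbb E\|\theta G\|_{\mathbb T}^2\ge c$. So (1) and Hoeffding's inequality give a constant $c_1$ with
$$\Pr(\Psi_I(\theta)\le c_1n)\le e^{-cn}.\tag{4}$$

Put $L=\lfloor W/n^4\rfloor$, and fix an integer $T$ with $Le^{-2\sqrt n}\le T\le L$. Let $\zeta$ be the difference of two independent uniform variables on $\{1,\dots,T\}$. Then $F(\theta)=\mathbb Ee^{2\pi i\theta\zeta}$ is non-negative and has integral $1/T$ over a period. Call $w$ *good* if, for both halves, the integral of $F$ over
$$\{\theta:1/(4M)\le|\theta|\le1/2,\ \Psi_I(\theta)\le c_1n\}$$
is at most $e^{-c_2n}/T$. For small $c_2$, (4) and Markov's inequality show that $w$ is good with probability at least $1-e^{-cn}$.

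Tile the first $n-1$ coordinates by cubes of side $L$. Since $\Pr(w_i=j)\le p$, w.h.p. all weights exceed $nL$. So w.h.p. $w$ lies in a *typical* cube: one that is contained in the simplex, has the coarse properties, and in which all but a fraction $e^{-cn}$ of the vectors are good. Given the cube, $w_1,\dots,w_{n-1}$ are independent and uniform on intervals. Let $w^\circ$ be a fixed vector of the cube.

Let $g$ be the greatest common divisor of the differences of elements of $D$. All numbers $\langle d,w\rangle$ with $d\in D^n$ lie in one coset $\Gamma$ of $g\mathbb Z$, determined by $W$. A *window* $J$ of size $R$ consists of $R$ consecutive points of $\Gamma\cap[-gT,gT]$. Put
$$I_d=\mathbf 1\{\langle d,w\rangle\in J\},\qquad\tilde I_d=\Pr{}_\zeta(\langle d,w\rangle+g\zeta\in J)\le R/T .$$
Let $\nu$ be a product law on $D^n$ whose marginal probabilities are at least $c$ and whose mean $\mu$ satisfies $\langle\mu,w^\circ\rangle=0$. Let $Y$ have law $\nu$, and put $s^2=\operatorname{Var}\langle Y,w\rangle\asymp nM^2$. Let $X$ have law proportional to $\nu(d)\tilde I_d$.

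**Lemma 2.** *The following hold uniformly over windows and over good $w$ in typical cubes.*

*(a) $\mathbb E\tilde I_Y=(1+o(1))\,gR/(\sqrt{2\pi}\,s)$.*

*(b) Let $f(d)=\sum_if_i(d_i)$ with $\mathbb Ef_i(Y_i)=0$, $\sum_i\|f_i\|_\infty^2=O(1)$ and $\operatorname{Cov}(f(Y),\langle Y,w\rangle)=o(s)$. Then $\mathbb Ee^{if(X)}=\mathbb Ee^{if(Y)}+o(1)$.*

*(c) $\Pr(|\langle X-\mu,u\rangle|>t)\le Ce^{-ct^2}$ for all unit vectors $u$ and all $t>0$.*

*Proof.* For $t\in J$, Fourier inversion gives
$$\mathbb E[e^{if(Y)};\langle Y,w\rangle+g\zeta=t]=\int_{-1/2}^{1/2}F(\theta)\,\mathbb Ee^{if(Y)+2\pi i\theta(\langle Y,w\rangle-t)/g}\,d\theta .$$
Since $g$ is an integer combination of differences in $D$, the factor belonging to coordinate $i$ has modulus at most $\exp(-c\|\theta w_i\|_{\mathbb T}^2+C\|f_i\|_\infty^2)$. As $w$ is good, the range $|\theta|\ge1/(4M)$ contributes at most $e^{-cn}/T=o(1/s)$.

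In the remaining range substitute $\theta=g\tau/(2\pi s)$. By (3), the integrand is at most $Ce^{-c\tau^2}$. For fixed $\tau$ we have $F(\theta)\to1$, and $\langle\mu,w\rangle-t=O(nL)=o(s)$.

The summands of $Z=\langle Y-\mu,w\rangle/s$ are bounded by some $\omega=o(1)$. There are $O(1/\omega)$ indices with $\|f_i\|_\infty^2>\omega$, and they contribute variance $O(\omega)$ to $Z$. On the other indices, $f(Y)$ and $Z$ have small summands and covariance $o(1)$. The central limit theorem therefore gives
$$\mathbb Ee^{if(Y)+i\tau Z}=e^{-\tau^2/2}\,\mathbb Ee^{if(Y)}+o(1).\tag{5}$$
Dominated convergence and summation over $t\in J$ prove (a) and (b).

Conditionally on the coordinates in one half, the same bound on the integrand gives $\mathbb E\tilde I_Y\le CR/s$. So the marginal of $X$ on either half has bounded density with respect to that of $Y$. Hoeffding's inequality on each half proves (c). ∎

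By (a) and $\tilde I_d\le R/T$, sets of $\nu$-measure $e^{-cn}$ also have exponentially small probability under $X$.

The next lemma allows factors $I_d$ in a moment to be replaced by $\tilde I_d$. Its treatment of dependent vectors follows Odlyzko (1988).

**Lemma 3.** *Condition on a typical cube. Let $V\subseteq D^n$ consist of non-constant vectors with $\nu(d)\le R/W$. For $1\le k\le2\log^2n$ and integers $|\zeta_j|\le T$,*
$$\sum\prod_{j=1}^k\nu(d^j)\,\Big|\Pr(\forall j:\langle d^j,w\rangle\in J)-\Pr(\forall j:\langle d^j,w\rangle+g\zeta_j\in J)\Big|\le n^{10k}\Big(\frac RW\Big)^k\frac TL ,$$
*where the sum runs over tuples in $V^k$ with $d^i\ne\pm d^j$ for $i\ne j$.*

*Proof.* Let $B$ be the $k\times(n-1)$ integer matrix with entries $(d^j_i-d^j_n)/g$. Then
$$\langle d^j,w\rangle=d_n^jW+g\sum_{i<n}B_{ji}w_i .\tag{6}$$
If $B$ has rank $k'$, both probabilities are at most $(R/L)^{k'}$.

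Suppose that the columns of $B$ in each half generate $\mathbb Z^k$. Solve $Bz=(\zeta_j)_j$ in integers. Reduce the coordinates outside a non-singular $k\times k$ submatrix modulo its determinant, using kernel vectors. Cramer's rule then gives $\|z\|_\infty\le n^{k+2}T$. Translation by $z$ matches the two events, except near the boundary of the cube. Deleting a column does not lower the rank, so the probabilities differ by at most $4n(\|z\|_\infty/L)(R/L)^k$. This is less than half the asserted bound.

If a half does not generate $\mathbb Z^k$, its columns are annihilated by a non-zero vector modulo some prime at most $(Ck)^k$. There are $e^{o(n)}$ choices of prime and vector. Given the last coordinates $d^j_n$, each choice has probability at most $e^{-cn}$ under $\nu^{\otimes k}$. Such tuples of rank $k$ therefore contribute at most $e^{-cn}(R/W)^k$.

If the rank is $k'<k$, reorder so that each later vector has the form $\sum_{j\le k'}a_jd^j+b\mathbf 1$. By Cramer's rule there are $e^{o(n)}$ choices for the order and all coefficients. We have $a\ne0$.

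If $a$ has one non-zero entry $a_j$ and $a_jD+b\subseteq D$, then $a_j=\pm1$. The case $b=0$ is excluded by assumption. For $b\ne0$ both events are empty, since $|b|W>4gT$.

In all other cases, each coordinate of the combination leaves $D$ with probability at least $c$. For two or more non-zero entries, this holds because a sum of two dilates of $D$ has more than $|D|$ elements. These tuples contribute at most $e^{-cn}(R/W)^{k-k'}(R/L)^{k'}$. Since $T/L\ge e^{-2\sqrt n}$, the lemma follows. ∎

### A.3 Proof of Theorem 1

**Close votes in every direction.** Choose a wall point with $H(y)>h-\varepsilon/8$. Since $y$ has full support, the infimum defining $H(y)$ is attained at some $\beta$. The distributions $\pi_v(t)\propto e^{\beta_vt}$ satisfy $\int t\,\pi(t)e^{-t}dt=y$, and their average Shannon entropy under $e^{-t}dt$ is $H(y)$. Mix $\pi(t)$ with a small fixed proportion of $y$. This preserves the first identity, loses arbitrarily little entropy, and bounds all probabilities from below.

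Take $T=\lfloor L/n^{50}\rfloor$ and condition on a typical cube. Give $\nu$ the marginals $\pi(w_i^\circ/M)$. As $y$ has mean zero, moving mass $o(1)$ between the extreme values of $D$ achieves $\langle\mu,w^\circ\rangle=0$. With a sufficiently small $\eta$ as in Lemma 1, put
$$V=\{d:\|y(d,w^\circ)-y\|_1\le\eta/2,\ \nu(d)\le e^{-(h-\varepsilon/4)n}\}.$$
This set contains no constant vectors, and $\nu(V)\ge1-e^{-cn}$ by Hoeffding's inequality.

Let $J$ be a window of size $R=\lceil We^{-(h-\varepsilon/2)n}\rceil$. For a monomial $q$ of degree at most four in $d-\mu$, put
$$Z_q=\sum_{d\in V}\nu(d)q(d)(I_d-\tilde I_d).$$
In $\mathbb EZ_q^2$, the terms with $d'=\pm d$ contribute at most $Ce^{-\varepsilon n/4}(R/W)(R/L)$. By Lemma 3, the others contribute at most $Cn^{-30}(R/W)^2$. So w.h.p. $|Z_q|\le n^{-10}R/W$ for all $q$.

Now restrict $\nu$ to $\{d\in V:\langle d,w\rangle\in J\}$ and normalize. By Lemma 2(a), the first four moments of $\langle d-\mu,u\rangle$ agree with those of $\langle X-\mu,u\rangle$ up to $o(1)$, for all unit $u$ at once.

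Call $u$ *admissible* if $\langle Y,u\rangle$ and $\langle Y,w\rangle$ are uncorrelated. For admissible unit $u$, Lemma 2(b) and (c) give mean $o(1)$, variance at least $c$ and fourth moment at most $C$. So $\langle d-\mu,u\rangle$ takes a value below $-c$ and a value above $c$.

**Equivalent weights.** Apply this to the first $R$ points of $\Gamma$ in $U$ and to the last $R$ points outside $U$. Let $w'\sim w$, and write $w'=\alpha w+u$ with $u$ admissible. We obtain $d^+,d^-\in V$ in the respective windows with $\langle d^+-d^-,u\rangle\le-c|u|$. By Lemma 1,
$$0<\langle d^+-d^-,w'\rangle\le\alpha\langle d^+-d^-,w\rangle-c|u|.\tag{7}$$
Since $0<\langle d^+-d^-,w\rangle\le2gR$, it follows that $\alpha>0$ and $|u|\le C\alpha R$. Hence $\|\bar w'-\bar w\|_1\le C\sqrt nR/W$. This proves the second implication in (b).

In case (a) we have $R=1$ and $\langle d^+-d^-,w\rangle=g$. If $w'$ is integral, the middle term of (7) is a positive multiple of $g$. Thus $\alpha\ge1+c|u|$. Since $\sum_iw_i'\ge\alpha W-\sqrt n|u|$, a sum of at most $W$ forces $u=0$ and $\alpha=1$. This proves (a).

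**The inner ball.** We claim that near each $x\in\Delta$, the winner depends only on the signs of those forms with $\ell(x)=0$ and $H(y^\ell(x))\le h$. Under (T2) this is immediate.

Under (T1), consider the forms that have wall points converging to $x$. By continuity of $H$ they are of the required kind. Take two generic points near $x$ on which these forms have equal signs. After a perturbation, the segment between them crosses hyperplanes one at a time and contains no wall point. So the two points have the same winner. The signs of these forms at any nearby point determine the adjacent chambers of their arrangement. They thus determine the set in (T1), which proves the claim.

Put $\rho=e^{-(h+\varepsilon)n}$. Suppose that $\|\bar w'-\bar w\|_1\le\rho$ and that the winners at $P$ differ. Then $r$ is not locally constant at some point of the segment from $x(P,w)$ to $x(P,w')$. By the claim, some form $\ell$ with $H\le h$ at that point vanishes there without vanishing on the whole segment. So $d=(\ell(P_i))_i$ is non-constant, $|\langle d,w\rangle|\le C\rho W$, and $y(d,w^\circ)$ is within $o(1)$ of the compact set $\{H\le h\}$.

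Cover this set by finitely many open sets of the form $\{y:\langle\beta,y\rangle>\Lambda(\beta)-h-\varepsilon/3\}$. The coarse properties give
$$\sum_de^{n\langle\beta,y(d,w^\circ)\rangle}=e^{n\Lambda(\beta)+o(n)} .$$
So there are at most $e^{(h+\varepsilon/2)n}$ possible vectors $d$. By (6), each satisfies $|\langle d,w\rangle|\le C\rho W$ with probability at most $C(\rho W+1)/L\le n^5\rho$. A union bound proves the first implication in (b).

**Minimal representations.** Use both implications with $\varepsilon/2$ in place of $\varepsilon$. Rounding $\bar w$ gives an equivalent integer vector with $\lceil ne^{(h+\varepsilon/2)n}\rceil$ votes. Conversely, at most $(e^{(h-\varepsilon)n}+1)^n$ integer vectors $w'$ have sum at most $e^{(h-\varepsilon)n}$. Each satisfies $\|\bar w'-\bar w\|_1\le e^{-(h-\varepsilon/2)n}$ with probability at most $(n^5e^{-(h-\varepsilon/2)n})^{n-1}$. The product of these bounds tends to zero. ∎

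### A.4 Proof of Theorem 2

Here $D=-D$ and $|D|=\kappa$. The game is determined by the position of $\bar w$ relative to at most $\kappa^n/2$ hyperplanes in dimension $n-1$. These define at most
$$\sum_{j<n}2^j\binom{\lfloor\kappa^n/2\rfloor}{j}\le\frac{n\,\kappa^{n(n-1)}}{(n-1)!}$$
sign patterns. There are at least $W^{n-1}/(n-1)!$ weight vectors. This proves (b).

For (a) we may assume $W\ge\kappa^{n/2}$, by Theorem 1. Let $\nu$ be uniform, so that $\mu=0$, and put $T=\lfloor Le^{-\sqrt n}\rfloor$. For each typical cube we choose a set $V=-V$ of non-constant vectors with two properties.

- **(V1)** If $d\in V$, $|\langle d,w\rangle|\le g\sqrt n$ and $w'\sim w$, then $\langle d,w\rangle$ and $\langle d,w'\rangle$ have the same sign.
- **(V2)** $\Pr(X\in V)$ tends to a positive constant. After conditioning on $X\in V$, Lemma 2(c) remains valid, and so does Lemma 2(b) for linear $f$.

For a balanced rule take $V=\{d:\|y(d,w^\circ)-y\|_1\le\eta/2\}$. Then $\Pr(X\in V)\to1$, and (V1) is Lemma 1 applied to $d$ and $-d$.

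For plurality rule with $m=3$, take the non-constant $d$ with
$$Z(d)=\sum_iw_i^\circ\big(\mathbf 1\{d_i=0\}-\tfrac13\big)/|w^\circ|\le-1 .$$
Let $d_i=1,-1,0$ stand for a vote for $a,b,c$. At a close vote, $c$ is then strictly last. The winners at this profile and at the profile with $a$ and $b$ exchanged reveal the sign of $\langle d,w'\rangle$, which gives (V1). The statistic $Z$ has small summands and is uncorrelated with every linear function of $Y$. So Lemma 2(b) and the argument for (5) give (V2). For antiplurality rule use vetoes and $Z(d)\ge1$.

Fix a small $\delta>0$ and put $K=\delta^{-10}$. From now on, $c$ and $C$ are also independent of $\delta$. Retain each $d\in D^n$ independently with probability $\vartheta=KW/\kappa^n=o(1)$. For $1\le R\le\sqrt n$, let $J_R$ consist of the first $R$ positive points of $\Gamma$, and put
$$S_R=\{d\text{ retained}:\langle d,w\rangle\in J_R\},\qquad S'_R=S_R\cap V,\qquad N_R=KR\sqrt n .$$

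**Lemma 4.** *Conditionally on a typical cube, the following hold.*

*(a) For each fixed $b$, w.h.p. and for all $R$, we have $cN_R\le|S'_R|\le CN_R$, and each pattern on each set of $b$ coordinates occurs in a fraction $\kappa^{-b}+o(1)$ of $S'_R$. If $\kappa=2$ and $0\in\Gamma$, then w.h.p. some $d\in V$ has $\langle d,w\rangle=0$.*

*(b) For $R=\lfloor\delta^2\sqrt n\rfloor$, w.h.p. $\sum_{d\in S'_R}\langle d,u\rangle^2\ge cN_R|u|^2$ for all $u\perp w$.*

*(c) For each $R$, $j$ and $\eta>0$, the probability that $|\sum_{d\in S'_R}\langle d,z\rangle|>\eta N_R|z|$ for some $z$ with at most $j$ non-zero entries is at most $Cnj^3/(\eta^8N_R^4)$.*

*Proof.* We compare $S'_R$ with a model in which $w$ is drawn from the cube and each $d\in V$ is then included independently with probability $\vartheta\tilde I_d$. Consider a multilinear polynomial of degree at most $k\le2\log^2n$ in the inclusion indicators, with coefficients $n^{O(k)}$.

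In the comparison model, the inclusion probabilities are at most $R/T\le e^{-cn}$ and sum to at most $KWR/T=e^{O(\sqrt n)}$. So weights that are not good, and monomials that contain both $d$ and $-d$, contribute at most $e^{-cn}$ to the expectation. Such monomials vanish for $S_R'$. Since $\vartheta\kappa^nR/W\le n$, Lemma 3 shows that the expectations in the two models differ by at most $n^{O(k)}e^{-\sqrt n}$.

For good $w$, Lemma 2 and (V2) describe the comparison sample. Its expected size is $(\gamma+o(1))N_R$, each pattern has expected count $(\gamma\kappa^{-b}+o(1))N_R$, and
$$\mathbb E\sum dd^{\mathsf T}=\gamma'N_R(\Pi+o(1))$$
in operator norm. Here $\gamma,\gamma'>0$ are constants and $\Pi$ is the orthogonal projection onto $(w^\circ)^\perp$.

For (a), let $Q$ be a pattern count divided by $\gamma N_R$, minus $\kappa^{-b}$, and fix any $\eta>0$. For (b), let $Q=(\gamma'N_R)^{-1}\sum dd^{\mathsf T}-\Pi$ and $\eta=1/4$. In the comparison model,
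$$\Pr(\|Q\|>t)\le e^{-c_\eta t\sqrt n}\qquad\text{for }t\ge\eta .$$
For (a) this is Chernoff's bound. For (b) it follows from Lemma 2(c), Bernstein's inequality and a net of $9^n$ unit vectors, since $N_R\sim\delta^{-8}n$.

Take an even $k\sim\log^2n$. Then $\mathbb E\operatorname{tr}Q^k\le3n\eta^k$ in both models. So $\|Q\|>2\eta$ has probability at most $3n2^{-k}$, which permits a union bound over all $R$ and all patterns. The assertion about ties follows in the same way with the window $\{0\}$, counting only vectors with $d_1>0$ so that no pair $\pm d$ occurs.

For (c), put $\xi=\sum_{d\in S_R'}d$. Since $V=-V$ and $|\tilde I_d-\tilde I_{-d}|\le CR^2/T^2$, each coordinate of $\xi$ has mean $o(1)$ in the comparison model. Hence $\mathbb E\|\xi\|_8^8\le CnN_R^4$ in both models. Now use $|\langle\xi,z\rangle|\le j^{3/8}\|\xi\|_8|z|$ and Markov's inequality. ∎

The next lemma concerns linearly many close votes and is not conditional on a cube. Regard $j$ vectors in $D^n$ as the rows of a matrix. For $2i<n$, let $b_i\in\mathbb Z^j$ be the difference of its columns $2i$ and $2i-1$, divided by $g$. Call the set of rows *regular* if the following hold.

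- **(R1)** The matrix has operator norm at most $C\sqrt n$.
- **(R2)** For every $\theta\in\mathbb R^j$ with $|\theta|\le n/j$, at least $cn$ indices $i$ satisfy $\|\langle\theta,b_i\rangle\|_{\mathbb T}\ge c\min\{1,\operatorname{dist}(\theta,\mathbb Z^j)\}$.
- **(R3)** For every $\theta\in\mathbb Z^j$ with $\|\theta\|_1\ge2$, some $|\langle\theta,b_i\rangle|$ exceeds $2\max D/g$.

Condition (R2) is a variant of the least common denominator condition of Rudelson and Vershynin (2008). Applied to a small multiple of $\theta$, it gives $\max_i|\langle\theta,b_i\rangle|\ge c|\theta|$ for all $\theta$.

**Lemma 5.** *(a) W.h.p. every non-empty subset of $S_{\lfloor\sqrt n\rfloor}$ with at most $\delta n$ elements is regular.*

*(b) Let $R\le\delta\sqrt n$ and $k=\lfloor R\sqrt n/2\rfloor$. A given regular set of $k$ vectors lies in $S_R$ with probability at most $C\sqrt n\,(CN_R/\kappa^n)^k$.*

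*Proof of (a).* We first show that $j\le\delta n$ independent uniform rows are regular with probability at least $1-e^{-cn}$. Condition (R1) is the standard norm bound for independent, centred, bounded entries.

If $\operatorname{dist}(\theta,\mathbb Z^j)$ exceeds a small constant, then $|\mathbb Ee^{2\pi i\langle\theta,b_i\rangle}|\le1-c$. So $\|\langle\theta,b_i\rangle\|_{\mathbb T}\ge c$ with probability at least $c$. For the remaining $\theta$, periodicity and scaling reduce the question to unit vectors. For these, $c\le|\langle\theta,b_i\rangle|\le C$ with probability at least $c$, by the Paley–Zygmund and Chebyshev inequalities.

In both cases apply Chernoff's bound on a net of small constant mesh. The net has at most $(Cn/j)^j=e^{O(\delta\log(1/\delta))n}$ points. Condition (R1) extends the conclusion from the net to all $\theta$, which proves (R2). By (R2), condition (R3) needs checking only for polynomially many $\theta$ of bounded norm. Each fails with probability at most $e^{-cn}$.

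Next take arbitrary $d^1,\dots,d^j$. Let $\rho_i$ be the distance from $d^i$ to the span of $\mathbf 1,d^1,\dots,d^{i-1}$, and suppose that all $\rho_i>0$. By the Cauchy–Binet formula, the matrix $B$ in (6) has a $j\times j$ submatrix $B_0$ with
$$|\det B_0|\ge g^{-j}\binom nj^{-1/2}\prod_i\rho_i .$$
Fix the weights outside the columns of $B_0$. The window conditions confine the image of the other $j$ weights under $B_0$ to a ball of radius $\sqrt{nj}$. By Markov's inequality, $B_0$ maps at least half of the centred unit cube into a ball of radius $Cj$. Comparing volumes, there are at most $(C\sqrt n)^j/|\det B_0|$ possible values of these weights. Using (1) and $p\le1/M$,
$$\Pr\big(d^1,\dots,d^j\in S_{\lfloor\sqrt n\rfloor}\big)\le C\sqrt n\binom nj^{1/2}\Big(\frac{CKn}{\kappa^n}\Big)^j\prod_i\frac{\sqrt n}{\rho_i}.\tag{8}$$

Choose $c_0$ so small that a ball of radius $2c_0\sqrt n$ contains at most $\kappa^{n/2}$ points of $D^n$. By covering, at most a fraction $e^{-cn}$ of $D^n$ lies within $c_0\sqrt n$ of a given subspace of dimension at most $\delta n$. Call a set *separated* if each member has distance at least $c_0\sqrt n$ from the span of $\mathbf 1$ and the other members.

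There are at most $e^{-cn}\kappa^{nj}/j!$ irregular $j$-sets. By (8), the expected number of separated irregular $j$-subsets of $S_{\lfloor\sqrt n\rfloor}$ is at most $\exp(O(\delta\log(1/\delta))n-cn)$. So w.h.p. there are none for $j\le\delta n$.

A minimal non-separated subset consists of a separated set $\{d^1,\dots,d^{j-1}\}$ and a vector $d$ at distance $\rho<c_0\sqrt n$ from the span of this set and $\mathbf 1$. If $\rho\ge1/n$, the bound (8) grows only by a polynomial factor. As $d$ is confined to a fraction $e^{-cn}$ of $D^n$, w.h.p. no such subset exists.

If $\rho<1/n$, write $d=\sum_l\theta_ld^l+b\mathbf 1+e$ with $|e|<1/n$. Each $\langle\theta,b_i\rangle$ is within $2/n$ of the integer $(d_{2i}-d_{2i-1})/g$. Regularity of the separated set gives $|\theta|\le C$, and then (R2) puts $\theta$ within $C/n$ of an integer vector. By (R3), that vector is zero or a signed unit vector.

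Thus $d$ or some $d\pm d^l$ is constant. Its scalar product with $w$ is smaller than $W$ in absolute value, so it is zero. This is impossible, because the vectors are distinct and have positive scalar products with $w$. Hence all subsets of size at most $\delta n$ are separated, and therefore regular.

*Proof of (b).* Put $\xi=(\langle d^l,w\rangle/g)_{l\le k}$. The indicator of $\xi\in[0,R]^k$ is at most $e^{\pi k}e^{-\pi|\xi|^2/R^2}$. Apply (1), Fourier inversion, (2) and (6), and combine columns in pairs using $(1+a^2)(1+b^2)\ge1+(a+b)^2/2$. This gives
$$\Pr(\xi\in[0,R]^k)\le C\sqrt n\,(CR)^k\int_{\mathbb R^k}e^{-\pi R^2|\theta|^2}\Phi(\theta)\,d\theta,\qquad\Phi(\theta)=\prod_i(1+cM^2\|\langle\theta,b_i\rangle\|_{\mathbb T}^2)^{-1/2}.$$
Let $\theta_0$ maximize $\Phi$ on a given closed ball of radius $1/4$. On that ball, the same elementary inequality and (R2) give
$$\Phi(\theta)^2\le\Phi(\theta)\Phi(\theta_0)\le(1+cM^2|\theta-\theta_0|^2)^{-cn}.$$
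Since $k\le\delta n$, the integral of $\Phi$ over any such ball is at most $(C/(M\sqrt n))^k$. Now split $\mathbb R^k$ into three regions.

- On the balls of radius $1/4$ around $\mathbb Z^k$, the maxima of the Gaussian factor sum to at most $C^k$.
- Outside these balls and for $|\theta|\le n/k$, (R2) gives $\Phi\le(cM)^{-cn}\le(M\sqrt n)^{-k}$.
- For $t\ge\lfloor n/k\rfloor$, the shell $t\le|\theta|<t+1$ is covered by $(Ct)^k$ balls. Since $t\ge k/R^2$, the Gaussian factor is at most $e^{-\pi kt}$ there. The sum of $(Ct)^ke^{-\pi kt}$ is at most $C^k$.

The whole integral is thus at most $(C/(M\sqrt n))^k$. Multiplying by $\vartheta^k$ proves (b). ∎

**Lemma 6.** *Put $\Psi(\theta)=\sum_i\|\theta w_i\|_{\mathbb T}^2$. W.h.p. every real $\theta$ with $\Psi(\theta)\le cn$ satisfies $\|\theta\|_{\mathbb T}\,|w|\le C\sqrt{\Psi(\theta)}$.*

*Proof.* For $1/(4M)\le\theta\le\eta$, summing the geometric probabilities over the intervals around multiples of $1/\theta$ gives $\Pr(\|\theta G\|_{\mathbb T}\le\eta)\le27\eta$. By (1),
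$$\Pr(\Psi(\theta)\le\eta^2n/3)\le C\sqrt n\,2^n(27\eta)^{n/2}.$$
Fix $\eta$ small in terms of $\kappa$, and take a union bound over a grid of mesh $1/W\ge\kappa^{-n}$. Since $\sqrt\Psi$ is $|w|$-Lipschitz, w.h.p. $\Psi\ge\eta^2n/4$ on the whole interval.

For arbitrary $\theta$, Dirichlet's theorem gives integers $a$ and $1\le q\le1/\eta$ with $|q\theta-a|\le\eta$. We have $\Psi(q\theta)\le q^2\Psi(\theta)$. If $\Psi(\theta)\le cn$ with $c$ small, it follows that $|q\theta-a|<1/(4M)$. Then (3) gives $|\theta-a/q|\,|w|\le C\sqrt{\Psi(\theta)}$, and so $\Psi(a/q)\le C\Psi(\theta)$. By (4), applied to finitely many fractions modulo one, w.h.p. this forces $a/q$ to be an integer. ∎

**Completion of the proof.** Let $w'\sim w$ be an integer vector with sum at most $W$. By (V1), $\langle d,w'\rangle>0$ for all $d\in S'_R$. We use twice that real numbers $t_d$ satisfy
$$\sum_{d\in S'_R}|t_d|\le\Big|\sum_{d\in S'_R}t_d\Big|+2|S'_R|\max_{d\in S'_R}\max\{-t_d,0\}.\tag{9}$$
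All exceptional events below are independent of the choice of $w'$.

*Step 1: $w'$ is close to $w$.* Write $w'=\alpha w+u$ with $u\perp w$ and $\alpha>0$. Take $R=\lfloor\delta^2\sqrt n\rfloor$. By (R1), the $\lfloor\delta n\rfloor$ largest values of $\langle d,u\rangle^2$ on $S'_R$ sum to at most $Cn|u|^2$. So all other values are at most $C|u|^2/\delta$. Lemma 4(b) now gives
$$\sum_{d\in S'_R}|\langle d,u\rangle|\ge c\sqrt\delta\,N_R|u| .$$
Apply Lemma 4(c) with $j=n$ and $\eta$ a small multiple of $\sqrt\delta$. Outside an event of probability $O(\delta)$, (9) yields $d\in S'_R$ with $\langle d,u\rangle\le-c\sqrt\delta|u|$.

Since $\langle d,w'\rangle>0$, we get $|u|\le C\alpha\delta^{3/2}\sqrt n$. The bound on the sum of $w'$ then gives $\alpha\le1+o(1)$. As $w'$ is integral, $\Psi(\alpha)\le|u|^2$. So Lemma 6 gives $\|\alpha\|_{\mathbb T}|w|\le C|u|$. The integer nearest to $\alpha$ cannot be $0$, because $|w|$ is much larger than $\sqrt n$. It is therefore $1$, and the integer vector $z=w'-w$ satisfies
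$$|z|\le C\delta^{3/2}\sqrt n .\tag{10}$$

*Step 2: $z$ is bounded.* Let $\beta>0$ be a small constant. Split any $z\ne0$ into a head $z'$, consisting of its $\lceil\beta^{-4}\rceil$ largest entries in absolute value, and a tail $z''$. Define
$$B_z=\begin{cases}\{d:|\langle d,z\rangle|\le\beta^2|z|\}&\text{if }|z''|\ge\beta|z|,\\ \{d:|\langle d,z''\rangle|>\sqrt\beta\,|z|\}&\text{otherwise.}\end{cases}$$
Then $\nu(B_z)\le C\beta$, by the Berry–Esseen theorem in the first case and Chebyshev's inequality in the second.

Let $a>0$ be a constant, chosen below independently of $\delta$. For an integer vector $z$ satisfying (10) and $|z|\ge1/a$, let $R$ be the power of two with $R\le a|z|<2R$. Put $k=\lfloor R\sqrt n/2\rfloor$ and $j=\lceil4R^2/a^2\rceil$. Since $\|z\|_1\le|z|^2\le j$, at most $(Cn/j)^j$ vectors $z$ belong to this $R$. For small $\delta$ this number is at most $e^k$.

By Lemma 5(b), the expected number of ordered regular $k$-tuples in $S_R\cap B_z$ is at most $C\sqrt n(C\beta N_R)^k$. If $|S_R\cap B_z|\ge e^2C\beta N_R+k$ and Lemma 5(a) applies, there are at least $(e^2C\beta N_R)^k$ such tuples. By Markov's inequality and a union bound, w.h.p. all these $z$ satisfy
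$$|S_R\cap B_z|\le(C\beta+1/K)N_R .$$

In the second case of the definition of $B_z$, Lemma 4(a) and the Paley–Zygmund inequality give $|\langle d,z'\rangle|\ge c|z|$ on at least $cN_R$ members of $S'_R$, with $c$ independent of $\beta$. Fix $\beta$ small. In both cases, at least $cN_R$ members of $S'_R$ then satisfy $|\langle d,z\rangle|\ge\beta^2|z|$.

Apply Lemma 4(c) with the above $j$ and with $\eta$ a small multiple of $\beta^2$. The failure probabilities sum to at most $\sum_RCR^2/(a^6K^4n)=O(\delta)$. Otherwise (9) gives $d\in S'_R$ with $\langle d,z\rangle\le-c_3|z|$, where $c_3$ does not depend on $a$. Choose $a=c_3/(2g)$. Then $\langle d,w+z\rangle\le gR-c_3|z|<0$, contrary to (V1). Hence $|z|<1/a$.

*Step 3: $z=0$.* Suppose that $z\ne0$. By Lemma 4(a), some $d\in S'_1$ satisfies $\langle d,z\rangle=-\|z\|_1\max D$. Since $\langle d,w'\rangle>0$,
$$\|z\|_1\max D<\langle d,w\rangle\le g .$$
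If $\kappa\ge3$ then $g\le\max D$, a contradiction. If $\kappa=2$ then $g=2\max D$, and the inequality forces $\|z\|_1=1$ and $W$ even. In that case $w'$ has odd sum and admits no tie, whereas $w$ admits a tie in $V$ by Lemma 4(a). This contradicts (V1).

So with probability at least $1-O(\delta)-o(1)$, the only equivalent integer vector with sum at most $W$ is $w$ itself. Since $\delta$ can be taken arbitrarily small, (a) follows. ∎
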